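# Is Last-Token Prediction Hard on the Training Distribution of Neural Symbolic Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural symbolic regression (NSR) trains Transformers on randomly generated expressions. Sato and Sato proved that, unless $\mathsf{TC}^0=\mathsf{NC}^1$, a Transformer cannot always supply even the last token of an expression. They also observed that trained models mostly copy their training data. We ask what happens on the random expressions themselves as their size grows, and find two opposite answers. (1) With the operators $\{+,-,\sin,\cos,\tan,\exp\}$, and many other sets containing subtraction and $\exp$, the random function converges in distribution. The last token is then predictable in $\mathsf{TC}^0$ with vanishing error, and copying from a training set of fixed size is almost always accurate. (2) With the smaller set $\{+,-,\tan\}$, the data are indistinguishable in $\mathsf{TC}^0$ from explicit Cauchy noise, unless $\mathsf{TC}^0=\mathsf{NC}^1$. This determines the optimal limiting error of $\mathsf{TC}^0$ predictors exactly. That error is positive, whereas polynomial test-time computation drives it to zero.

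## 1 Introduction

Symbolic regression searches for a formula that explains numerical observations. NSR replaces most of this search with a Transformer, pre-trained on random expression trees, that writes the formula one token at a time (Biggio et al., 2021).

Sato and Sato (2025) identified two limitations of this approach. First, choosing the best final token of an otherwise complete expression is $\mathsf{NC}^1$-hard. Second, trained models show *reproduction bias*: most of their outputs are training templates. They present the first finding as a reason to expect coarse strategies such as the second.

Their hard instances, however, are encoded Boolean formulas evaluated at two chosen points, and the training generator essentially never produces them. This leads to our question: *is the last token hard to predict when the tree, the operators, the constants and the data points are all random?*

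We first study operator sets containing subtraction and $\exp$. Nested exponentials can amplify a perturbation enormously, but they can also suppress it. We prove that suppression always wins in the end, so the top levels of a large tree almost determine its value.

We then keep only $+$, $-$ and $\tan$. Here we show that a random expression can hide a long product of permutations without any change to its distribution. A Transformer is therefore unable to tell the true data from noise. Thus, deleting operators can turn an easy distribution into a hard one.

Our contributions are the following:

- We prove that random expressions with subtraction and $\exp$ converge as functions, and that their last token can be predicted in $\mathsf{TC}^0$.
- We prove average-case hardness for $\{+,-,\tan\}$ under the worst-case assumption $\mathsf{TC}^0\ne\mathsf{NC}^1$, with matching upper and lower bounds on the error.
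- We show that copying from a fixed-size training set succeeds in the first setting and fails in the second.

## 2 Related Work

Table 1 compares our results with the closest studies.

**Table 1.** Results on large expressions and long products.

| Study | Instances | Conclusion |
|---|---|---|
| Sato and Sato (2025) | Worst-case real expressions | Hardness |
| Miles and Viola (2013) | Random group products | Average-case hardness |
| Broutin and Mailler (2018) | Random Boolean trees | Limit law |
| Koechlin et al. (2019) | Random trees with an absorbing pattern | Exact simplification |
| This work | Random real expressions | Limit law or average-case hardness |

Hardness results for Transformers usually combine the $\mathsf{TC}^0$ simulation of Merrill and Sabharwal (2023) with an $\mathsf{NC}^1$-hard task (Feng et al., 2023). Group products remain hard on average, by the theorem of Barrington (1989) and the randomization of Kilian (1988). See Miles and Viola (2013), and He et al. (2026) for an application to Transformers. We use both tools. The new step is to find a uniformly random group product inside the NSR distribution. Gonzalez et al. (2025) relate chaos to the ill-conditioning of a family of parallel evaluation methods. Our lower bound concerns one chaotic system, but covers every $\mathsf{TC}^0$ algorithm.

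The collapse results of Broutin and Mailler and of Koechlin et al. rely on finite patterns that erase a subtree exactly. Our expressions almost surely contain no such pattern. The contraction-on-average theorem for random maps (Diaconis and Freedman, 1999) does not apply either, since our maps are not Lipschitz.

We also use the spine description of large random trees (Kesten, 1986; Janson, 2012), the preservation of Cauchy laws by $\tan$ (Pitman and Williams, 1967; Letac, 1977), and the splitting of a Markov kernel (Nummelin, 1978).

## 3 Problem Formulation

### 3.1 Expression Distribution

Fix $d\ge2$ variables and operator sets $\mathcal O_{\rm bin}$ and $\mathcal O_{\rm un}$. We write $e^*\sim p_m$ for the following procedure, taken with its numerical parameters from Sato and Sato (2025).

1. Choose a unary–binary tree with $m$ internal nodes uniformly, as in Lample and Charton (2020).
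2. Label each node uniformly with a variable or an operator of the right arity. The result is the *template*.
3. Replace each unary operator $u$ by $c\,u$ and each variable $x_j$ by $b+c\,x_j$. All constants are independent, with $c$ log-uniform on $[0.05,10]$ and $b$ uniform on $[-10,10]$.

Implementations also simplify expressions and cap the depth and the number of constants. We omit these steps and let $m\to\infty$. Arithmetic is exact, and division by zero and $\tan$ at a pole return $0$.

### 3.2 Dataset and Encoding

Fix $n\ge1$ and a box $B\subseteq[-10,10]^d$ of positive volume. The points $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$ are independent and uniform in $B$, and $\mathbf y$ has entries $y_i=e^*(\mathbf x_i)$.

An expression is encoded by listing its nodes and their constants in prefix order, padded to a fixed length. Each real number in the input is clipped to $[-2^P,2^P]$ and rounded down to a multiple of $2^{-P}$. Here $P=P(m)\ge m^2$ is any fixed integer polynomial.

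Circuit classes are nonuniform. Every lower bound for $\mathsf{TC}^0$ applies to log-precision Transformers of constant depth and polynomial width (Lemma A.1).

## 4 Theoretical Analysis on Operator Sets with the Exponential

We reveal the constants to the predictor, so that the task involves only numerical verification.

**Definition 4.1 (Average-case last-token prediction).** Let $b+c\,x_J$ be the last leaf of $e^*\sim p_m$. A predictor receives $(e^*,\mathbf x,\mathbf y)$ with $J$ erased. Its *error* is the probability that it does not output $J$.

Almost surely, $x_J$ is the only variable that fits the data exactly (Appendix B.2).

**Assumption 4.2.** The set $\mathcal O_{\rm bin}\subseteq\{+,-,\times,\div\}$ contains $-$. The set $\mathcal O_{\rm un}\subseteq\{\exp,\sin,\cos,\tan,v^2,v^3,v^4,v^5\}$ contains $\exp$.

This covers the set $\{+,-,\sin,\cos,\tan,\exp\}$ used in the main experiments of Sato and Sato. Let $\Delta(f,g)$ be the average of $\min(1,|f-g|)$ over $B$.

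**Theorem 4.3.** *Under Assumption 4.2, the following hold as $m\to\infty$.*

*(a) The function $e^*\sim p_m$ converges in distribution, in the metric $\Delta$, to a random function $V:B\to\mathbb R$.*

*(b) Some $\mathsf{TC}^0$ family predicts the last token with error tending to $0$, even when $n=1$.*

The difficulty is that towers of exponentials keep appearing along a long branch, each able to undo the contraction below it. We show that any mechanism producing an extreme value can be converted, at a small cost in probability, into a much stronger contraction. The chances of such a contraction, summed over all scales, diverge. The proof is in Appendix B.

## 5 Exploring Average-Case Hardness with the Tangent

In this section the operators are $\{+,-,\tan\}$.

### 5.1 The Data Look Like Cauchy Noise

Let $\mathbb H$ be the upper half-plane. For $\mathbf z\in\mathbb H^n$, let $\mathrm{Cau}(\mathbf z)$ be the law with density
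$$q(\mathbf y;\mathbf z)=\prod_{i=1}^n\frac{\operatorname{Im}z_i}{\pi|y_i-z_i|^2}.$$

Replace the largest subtree of $e^*$ at depth $k=\lfloor m^{1/4}\rfloor$ by the imaginary unit $\mathrm i$. Evaluate the result at the $n$ points, conjugating any value that falls below the real axis. Call the resulting vector $\mathbf z(e^*,\mathbf x)$. Ties, and trees too shallow for this definition, have vanishing probability and may be treated arbitrarily.

**Theorem 5.1.** *Assume $\mathsf{TC}^0\ne\mathsf{NC}^1$, and let $\mathbf y'\sim\mathrm{Cau}(\mathbf z(e^*,\mathbf x))$. Every $\mathsf{TC}^0$ family $\mathcal A$ satisfies*
$$\liminf_{m\to\infty}\big|\Pr[\mathcal A(e^*,\mathbf x,\mathbf y)=1]-\Pr[\mathcal A(e^*,\mathbf x,\mathbf y')=1]\big|=0 .$$

To prove this, we send five trajectories through the same expression and condition on their unordered positions at regular intervals. Many intervals then carry independent uniform permutations of the five. Recognizing the true trajectory at the root requires multiplying these permutations.

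### 5.2 The Optimal Prediction Error

Let $\mathbf z^{(j)}$ be $\mathbf z(e^*,\mathbf x)$ computed with the last variable set to $x_j$. The limiting Bayes error of the Cauchy model is
$$\beta_n=\lim_{m\to\infty}\Big(1-\frac1d\,\mathbb E\int_{\mathbb R^n}\max_j q(\mathbf y;\mathbf z^{(j)})\,d\mathbf y\Big).$$

**Theorem 5.2.** *The limit exists, and $\beta_n\ge(n+1)^{-C}$ for a constant $C$. Moreover:*

*(a) If $\mathsf{TC}^0\neq\mathsf{NC}^1$, every $\mathsf{TC}^0$ predictor has $\limsup_m(\text{error})\ge\beta_n$.*

*(b) Some $\mathsf{TC}^0$ predictor has $\limsup_m(\text{error})\le\beta_n$.*

*(c) A polynomial-time predictor has error tending to $0$.*

*(d) If the variable of a uniformly random leaf is erased instead, then (c) still holds, and (a) holds with the chance level $1-1/d$ in place of $\beta_n$.*

The proofs are in Appendix C. Transformers with polynomially many intermediate decoding steps can simulate polynomial-time algorithms (Merrill and Sabharwal, 2024). Hence, if $\mathsf{TC}^0\ne\mathsf{NC}^1$, test-time computation removes an error that no constant number of forward passes can remove.

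## 6 Can Reproduction Suffice on Unseen Expressions?

We now consider the most literal form of copying, which returns a training expression with its constants unchanged.

**Theorem 6.1.** *(a) Let Assumption 4.2 hold and let $n\ge2$. For every $\varepsilon>0$ there are $N$ and $m_0$ with the following property for all $m,m'\ge m_0$. Independently draw $N$ training expressions from $p_{m'}$ and a target $e^*$ from $p_m$. Let $\hat e$ be the training expression nearest to $e^*$ in $\Delta$. With probability at least $1-\varepsilon$, we have $\Delta(\hat e,e^*)<\varepsilon$, and $\hat e$ attains $R^2>1-\varepsilon$ on $(\mathbf x,\mathbf y)$.*

*(b) Let the operators be $\{+,-,\tan\}$. For every $\delta>0$ there is $\varepsilon>0$ such that, for every $N$ and all sets $\mathcal L_m$ of $N$ measurable functions,*
$$\limsup_{m\to\infty}\Pr\Big[\min_{f\in\mathcal L_m}\Delta(f,e^*)<\varepsilon\Big]\le\delta .$$

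Both parts are unconditional and are proved in Appendix D. In (a), taking $m>m'$ guarantees that the target's template is absent from the training set. Structural novelty of a test expression therefore does not by itself make copying inaccurate.

## 7 Conclusion

On the NSR distribution, the difficulty of last-token prediction depends on the operators, and the dependence is not monotone. With subtraction and $\exp$, the circuit-complexity obstacle disappears and copying suffices. With $\{+,-,\tan\}$, the obstacle persists on random inputs and copying fails.

The results are asymptotic. We give no bound on $N$ in Theorem 6.1(a), and our upper bounds describe circuits rather than trained Transformers. The partial operators $\log$, $\sqrt{\cdot}$ and $\arcsin$, and the other operator sets without $\exp$, remain open.

## A Theoretical Background

Throughout, $C$ denotes a constant that may change from line to line.

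### A.1 Circuit Complexity

The class $\mathsf{TC}^0$ consists of constant-depth, polynomial-size circuits with majority gates. The class $\mathsf{NC}^1$ consists of logarithmic-depth circuits of bounded fan-in.

**Lemma A.1 (Merrill and Sabharwal, 2023).** *Log-precision Transformers of constant depth and polynomial width are simulated by $\mathsf{TC}^0$ families.*

**Lemma A.2 (Barrington, 1989).** *Fix a 5-cycle $\gamma\in S_5$ and a language in $\mathsf{NC}^1$. For each input length there are polynomially many elements $g_1,\dots,g_L\in S_5$, each determined by one input bit, whose product is $\gamma$ on members and the identity on nonmembers.*

### A.2 The Spine

Let $p=\sqrt2-1$, so that $2p+p^2=1$. A *side tree* is a branching tree whose nodes are leaves, unary or binary with probabilities $p,p^2,p$. Its labels and constants are drawn as in Section 3.1. It is almost surely finite.

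A *step* is a random expression with one hole $v$.

- With probability $p^2$, it is $c\,u(v)$ for a uniform unary operator $u$.
- With probability $2p$, it combines $v$ with a side tree, using a uniform binary operator and a uniform order of the two arguments.

At a fixed point of $B$, a step is a map $\mathbb R\to\mathbb R$. We write $W$ for the value of its side tree.

Stacking independent steps $F_1,F_2,\dots$ from the root downward gives an infinite tree $T_\infty$. Put $G_k=F_1\circ\dots\circ F_k$. Almost surely some side tree lies to the right of its hole, so the rightmost path of $T_\infty$ ends at a leaf. We call it the last leaf.

**Lemma A.3 (Spine decomposition).** *Let $H\le2m^{1/4}$. Up to $o(1)$ in total variation, $p_m$ is obtained by stacking $H$ independent steps and filling the hole with a sample from $p_{m-s}$. Here $s$ is the number of operators in the steps, and $\Pr[s>m^{3/4}]=o(1)$.*

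*Proof.* Trees with $m$ internal nodes are counted by the Schröder number $t_m\sim Cm^{-3/2}p^{-2m}$. A given shape of $H$ steps with $s$ operators has probability $p^{2s}$. A uniform tree extends this shape with probability $t_{m-s}/t_m=(1+o(1))p^{2s}$, uniformly for $s\le m^{3/4}$. These events are disjoint, because only one subtree at depth $H$ can have more than $m/2$ operators.

A side tree has $j$ operators with probability $t_jp^{2j+1}=O(j^{-3/2})$. Its size truncated at $M$ thus has mean $O(\sqrt M)$. Markov's inequality gives $\Pr[s>m^{3/4}]=O(Hm^{-3/8})$. ∎

**Lemma A.4 (Anti-concentration).** *Fix a point of $B$. Let $X$ be the value of a fixed template with $N$ nodes and random constants. Then $X$ has no atoms, and for $a>0$ and $0<\delta<1/2$,*
$$\Pr\big[\,\big||X|-a\big|\le\delta a\big]+\Pr\big[\operatorname{dist}(X,\tfrac\pi2\mathbb Z\setminus\{0\})\le\delta\big]\le CN\delta .$$
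*If $X$ is a random leaf passed through $r$ independent steps, the same holds with $N=r+1$.*

*Proof.* Unary operators have countable fibres, as do binary operators with one argument fixed and nonzero. Absence of atoms follows by induction.

Select nodes recursively from the root. At a leaf or unary node, select it and stop. At $\pm$, enter both children. At $\times$ or $\div$, enter the left child. Suppose $N'$ nodes are selected. Scaling their constants by $\lambda$ scales $X$ by $\lambda$, and changes the law of those constants by at most $CN'|\log\lambda|$ in total variation. Hence $\log|X|$ has a density $f$ with variation $\operatorname{Var}f\le CN'$. In particular $f\le CN'$, which bounds the first term.

On the logarithmic scale, the second event meets each interval $I$ in measure at most $C\delta(|I|+1)$. Apply this to the components of $\{f>s\}$ and integrate over $s$. The coarea formula gives the bound $C\delta(1+\operatorname{Var}f)$.

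For the last claim, the selection within a side tree is a branching process with mean offspring at most $2p<1$. Therefore $\mathbb EN'\le C(r+1)$. ∎

In particular, almost surely every step has countable fibres and is continuous outside a countable set.

**Lemma A.5 (Local predictors).** *Suppose that, for each $K$, the top $K$ levels of $e^*$ together with $(\mathbf x,\mathbf y,J)$ converge in distribution to the top $K$ levels of $T_\infty$ together with $(\mathbf x,\mathbf y^\infty,J)$. Suppose the entries of $\mathbf y^\infty$ have no atoms. Let $\beta$ be the Bayes error for guessing $J$ from $(T_\infty,\mathbf x,\mathbf y^\infty)$ with $J$ erased. Then some $\mathsf{TC}^0$ predictor has $\limsup(\text{error})\le\beta$.*

*Proof.* Consider the best rule in the limit model that sees only the top $K$ levels and the data, with all reals encoded at precision $K$. By martingale convergence, its error tends to $\beta$ as $K\to\infty$. The rule is a finite table, and for fixed $K$ its error under $p_m$ converges to its error in the limit model. Let $K=K(m)$ grow so slowly that the difference still vanishes and the table has $O(\log m)$ input bits. The table is then a polynomial-size DNF.

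In prefix order, the subtree starting at a node ends where the running sum of (arity $-\,1$) first reaches $-1$. Ancestors and depths can therefore be computed by counting. So the top $K$ levels can be extracted in $\mathsf{TC}^0$, with circuit depth independent of $K$. ∎

## B Proof for Operator Sets with the Exponential

### B.1 The Top of the Tree Determines Its Value

**Proposition B.1.** *Under Assumption 4.2, at each fixed point of $B$, $\operatorname{diam}G_k(\mathbb R)\to0$ almost surely.*

*Proof.* Fix $\varepsilon\in(0,1)$. For a large scale $k$, put $\delta=k^{-3}$ and $A=4\log k$.

If division is allowed, define the *height* $h(v)=\big|\log|v|\big|$, and call $+\infty,-\infty,+0,-0$ the *ends*. Otherwise put $h(v)=\max(0,\log|v|)$, with ends $\pm\infty$ only. For $0<h(v)<\infty$, let
$$\mathcal R(v)=\{\operatorname{sign}(v)|v|^s:s\ge1\}.$$
This is the ray from $v$ toward an end. Write $\mathcal R_\xi(L)$ for the ray toward the end $\xi$ that starts at height $L$.

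**Step 1 (climbing).** Let $v,W\neq0$, with the convention $W=1$ for unary steps. A step $f$ *climbs* at $v$ if $h(f(v))>0$ and the condition in the middle column holds. It is *bad* at $v$ if the condition in the last column holds.

| Step | Climbing condition | Bad condition |
|---|---|---|
| $c\exp v$ | $\lvert v\rvert>4$ | never |
| $cv^r$ | $h(v)>2$ | never |
| $c\sin v$, $c\tan v$ | $\lvert v\rvert<1/20$ | $\operatorname{dist}(v,\frac\pi2\mathbb Z\setminus\{0\})\le\delta$ |
| $c\cos v$ | never | as for $\sin$ |
| $\times$, $\div$ | $h(v)>h(W)$ | never |
| $+$, $-$ | $\lvert v\rvert>\lvert W\rvert+1$ | $\big\lvert\lvert v\rvert-\lvert W\rvert\big\rvert\le\delta\lvert W\rvert$ |

Using $|\log c|<3$, we obtain three facts.

(i) If $f$ climbs at $v$, then $h(v)>0$ and $f(\mathcal R(v))\subseteq\mathcal R(f(v))$. Indeed, along $\mathcal R(v)$ the sign of $f$ is constant and $|f|$ moves monotonically away from $1$.

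(ii) If $f$ neither climbs nor is bad at $v$, then $h(f(v))\le2h(W)+A$. When the climbing condition fails, $h(f(v))$ is at most $13$ in the first two rows, $\log(1/\delta)+C$ in the next two, and $2h(W)$ in the fifth. In the last row, $\delta|W|\le|f(v)|\le2|W|+1$.

(iii) Four successive steps of the forms $c\exp v$, $W-v$, $c\exp v$, $c\exp v$ cannot all climb. If the first three do, their outputs are positive, negative and in $(0,1)$, respectively, so the fourth does not.

Choose $\ell=\lceil C\log k\rceil$ so that, with probability $1-o(1)$, every window of $\ell$ among $k$ independent steps contains the pattern in (iii).

**Step 2 (the critical height).** Let $W$ be the value of a side tree, and let $f_1,\dots,f_\ell$ be independent steps. Let $E(t)$ be the event that
$$f_r\circ\dots\circ f_1\big(\mathcal R_\xi(2h(W)+A)\big)\subseteq\mathcal R_{\xi'}(t)\tag{1}$$
for some $0\le r\le\ell$ and some ends $\xi,\xi'$. Its probability is nonincreasing in $t$, equals $1$ at $t=A$, and tends to $0$. We may therefore fix $t\ge2A$ with
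$$\Pr[E(t)]\le\varepsilon/k<\Pr[E(t/2)].\tag{2}$$

**Step 3 (calm orbits).** Let $v_0$ be a random leaf, and put $v_s=f_s(v_{s-1})$ for $k$ independent steps with side values $W_s$. Call the orbit *calm* if no step is bad and all $v_s$ and $W_s$ have height at most $t$. We claim that this has probability at least $1-3\varepsilon$ for large $k$.

By Lemma A.4, a bad step occurs with probability $O(k^2\delta)=o(1)$. With probability $1-o(1)$, also $h(v_0)\le A$ and no $\ell$ successive steps climb. Assume all three of these good events.

Suppose $h(v_r)>t$. Let $s\le r$ be the last step that does not climb, taking $s=0$ and $W_0=1$ if there is none. By (ii), $h(v_s)\le2h(W_s)+A$. By (i), inclusion (1) then holds for $W_s$ and the steps $f_{s+1},\dots,f_r$. When $s=r$, and also when $h(W_s)>t$, it holds with the empty composition.

For each $s$, such an inclusion has probability at most $\Pr[E(t)]$. This remains true when $W_s=1$, since that only enlarges the initial ray. A union bound over the $k+1$ values of $s$ proves the claim.

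Put $\Lambda=\exp(\mathrm e^{2t})$ and $\eta=\exp(-\mathrm e^{4t})$. On a calm orbit, $f_s$ is $\Lambda$-Lipschitz within distance $1/\Lambda$ of $v_{s-1}$. This follows by differentiating each operator and using $\delta\ge\mathrm e^{-t}$. Since $k\le\mathrm e^t$, we have $\eta\Lambda^k\le1/\Lambda$. Every point within $\eta$ of $v_0$ therefore stays within $1/\Lambda$ of the orbit.

**Step 4 (resets).** We use the following moves, where $w$ is a leaf:

- (E) $v\mapsto c\exp v$ with $c\ge1$;
- (S) $v\mapsto w-v$ with $|w|\le1$;
- (I) $v\mapsto w/v$ with $1\le|w|\le2$ and a prescribed sign, if division is allowed.

A random step is any given move with probability at least some constant $\kappa>0$.

By (2), we can fix $\xi$, $\xi'$, the sign of $W$, and whether $|W|>1$, so that $E(t/2)$ occurs with these choices with probability at least $\varepsilon/(64k)$. A *reset* is the following sequence of steps, in order of application.

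1. *Make the value at least $h(W)$, for every input.* If $W<-1$, apply (E) and $v-W$. If $W>1$, apply (E), (S) and $W-v$. If $|W|<1$ and division is allowed, apply (E), (E) and $v/W$, followed by (S) when $W<0$. In the remaining case $h(W)=0$, and we apply $v-W$ and (E).
2. *Enter the ray.* Let $L=2h(W)+A$. Applying (E) a total of $\log^*A+3$ times makes the value at least $2\mathrm e^L+1$, where $\log^*$ is the iterated logarithm. At most one move (S) or (I) then puts it in $\mathcal R_\xi(L)$.
3. *Climb.* Continue with arbitrary steps until the first $r\le\ell$ at which they map $\mathcal R_\xi(L)$ into $\mathcal R_{\xi'}(t/2)$.
4. *Contract.* At most one move (S) or (I) makes the value at least $t/2$. The moves (E), (E), (S), (E) then put it in $(0,\eta]$. Finish with $v\mapsto v_0-v$, where $v_0$ is an unrestricted leaf.

A reset maps all of $\mathbb R$ to within $\eta$ of $v_0$, and its length is at most $2\ell$. A sequence of independent steps begins with a reset with probability at least $\kappa^{\log^*A+C}\varepsilon/k$.

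**Step 5 (summing over scales).** For each large $j$, put $k=2^j$ and choose $\lfloor k/(4\ell)\rfloor$ disjoint blocks of $2\ell$ steps among $F_{k/2+1},\dots,F_k$. Read each block from its deepest step. The expected number of these blocks that begin with a reset is at least
$$\frac{\varepsilon\,\kappa^{\log^*A}}{Cj}\ge\frac{\varepsilon}{Cj\log j}.$$
This series diverges, and all blocks are independent. Given a large $j_0$, we can thus choose $j_1$ so that a reset occurs at some scale $j\in[j_0,j_1]$ with probability at least $1-\varepsilon$.

Read the steps upward from $F_{2^{j_1}}$, and stop when the first such reset is complete. This stopping rule inspects neither the final leaf $v_0$ nor the steps above it. There are at most $k$ such steps, where $k$ is the scale of the reset. By Step 3, they form a calm orbit with conditional probability at least $1-3\varepsilon$. Hence
$$\Pr\big[\operatorname{diam}G_{2^{j_1}}(\mathbb R)\le2^{-j_0}\big]\ge1-4\varepsilon .$$
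The sets $G_k(\mathbb R)$ are nested, and $\varepsilon$ and $j_0$ are arbitrary. ∎

### B.2 Proof of Theorem 4.3

Put $V=\lim_kG_k(0)$. By Proposition B.1 and Fubini's theorem, almost surely $V$ is defined almost everywhere on $B$.

Couple $e^*$ with $T_\infty$ by Lemma A.3, with $H=k$ fixed. At each point, both $e^*$ and $V$ lie in the closure of $G_k(\mathbb R)$. Letting $m\to\infty$ and then $k\to\infty$ proves (a). It also gives the convergence required in Lemma A.5, with $y_i^\infty=V(\mathbf x_i)$.

Let $V_j$ be the limit formed from $F_{j+1},F_{j+2},\dots$. Condition on $F_r$ having the form $w-v$ for a leaf $w$. Then $V_{r-1}=w-V_r$ has no atoms and is independent of the steps above it. Those steps have countable fibres and countably many discontinuities. By upward induction, $V_{j-1}=F_j(V_j)$ and $V_{j-1}$ has no atoms for all $j\le r$. Almost surely infinitely many steps have this form, so both statements hold for all $j$.

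Consequently, the value at $\mathbf x_1$ with last variable $x_j$ is $\Phi(b+c\,x_{1,j})$, where $\Phi$ is the composition along the rightmost path. The map $\Phi$ has countable fibres and is independent of $(b,c)$. Given $\mathbf x_1$ with distinct coordinates and $j\ne j'$, the pair $(b+c\,x_{1,j},\,b+c\,x_{1,j'})$ has a density on $\mathbb R^2$. By Fubini's theorem, the $d$ candidate values are almost surely distinct. The same argument applies to finite trees.

The Bayes error in the limit is therefore $0$, and Lemma A.5 gives (b). ∎

## C Proof for the Tangent

Steps now act on $\mathbb R^n$, with one coordinate for each data point. They also act on $\mathbb H^n$, where $W-v$ acts as $z\mapsto W-\bar z$.

Every step $F$ sends $\mathrm{Cau}(\mathbf z)$ to $\mathrm{Cau}(F(\mathbf z))$. This is clear for affine maps. For $\tan$, let $\varphi$ be bounded and continuous with Poisson extension $\tilde\varphi$. Then $\tilde\varphi\circ\tan$ is bounded and harmonic on $\mathbb H$, with boundary values $\varphi\circ\tan$ almost everywhere. It is therefore the Poisson extension of $\varphi\circ\tan$, which is the claim.

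Put $Z_k=G_k(\mathrm i,\dots,\mathrm i)$.

### C.1 Preliminary

**Lemma C.1 (Cauchy parameters).** *For each $\mathbf x$, the sequence $Z_k$ is tight in $\mathbb H^n$ and converges in probability to some $Z$. There are absolute constants $s,C>0$ with $\mathbb E(\operatorname{Im}Z_{k,i})^{-s}\le C$ for all $k$ and $i$.*

*Proof.* Work in one coordinate, and put $u=1/\operatorname{Im}z$. Binary steps preserve $u$. For the tangent,
$$\frac1{\operatorname{Im}\tan(a+\mathrm i\eta)}=\frac{2\cos^2a}{\sinh2\eta}+\tanh\eta\le\frac{\cos^2a}{\eta}+1 .$$
So a step $c\tan$ replaces $u$ by at most $20+(\cos^2a/c)\,u$.

Ignore for a moment the binary steps whose side tree is not a single leaf. Each remaining step is a tangent with probability $1/3$ and a leaf step with probability $2/3$. Write the law of $b$ as a mixture that is uniform on an interval of length $6\pi$ with probability $6\pi/20$. *Flag* a tangent if the next remaining step below it is a leaf step whose $b$ comes from this component. The flags are independent, each with probability $\pi/5$.

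Condition on the step types and flags. At a flagged tangent, $a$ is uniform modulo $\pi$, independently of the arguments of lower tangents and of the constants of all tangent steps. The only possible exception is the deepest tangent of $G_k$, whose multiplier is at most $20$.

It follows that $u(Z_k)$ is stochastically dominated by $40\sum_{j\ge0}M_1\cdots M_j$. Here the $M_j$ are independent. Each equals $\cos^2(U)/c$ with probability $\pi/5$, for $U$ uniform modulo $\pi$, and equals $1/c$ otherwise. We have $M_j\le20$ and
$$\mathbb E\log M_j=-\tfrac\pi5\log4+\tfrac12\log2<0 .$$
Thus $\mathbb EM_j^s<1$ for some $s\in(0,1)$, which gives the moment bound. Also $|\tan z|\le1+u$, and only a geometric number of steps lie above the highest tangent. So $|Z_k|$ is tight as well.

For convergence, use the hyperbolic metric on $\mathbb H$. Binary steps are isometries. By the Schwarz–Pick lemma, tangent steps strictly decrease positive distances. For $k'>k$ we have $Z_{k'}=G_k(w)$, where $w$ is tight and independent of $G_k$.

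Fix $\varepsilon>0$. Choose $R$ so that $w$ is within $R$ of $\mathrm i$ with probability at least $1-\varepsilon$. Choose a compact set $K$ containing each $Z_j$ with probability at least $1-\varepsilon$. Follow the orbits of $\mathrm i$ and $w$. By compactness, a tangent step reduces their distance by a fixed amount whenever the first orbit is in $K$ and the distance is in $[\varepsilon,R]$.

By the law of large numbers and Markov's inequality, at least $p^2k/3$ tangent steps start in $K$, with probability at least $1-2\varepsilon-o(1)$. The final distance is thus below $\varepsilon$ with probability at least $1-3\varepsilon-o(1)$. Hence $Z_k$ is a Cauchy sequence in probability. ∎

A *state* is a tuple $Y\in(\mathbb R^n)^5$ of five vectors, called *lanes*. A step acts on each lane. For a sequence $\tau$ of step templates, let $P_\tau(Y,\cdot)$ be the law of the image of $Y$ when the constants are random. Let
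$$Q_\tau(Y,\cdot)=\min_{\sigma\in S_5}\sigma P_\tau(Y,\cdot)$$
be the largest measure below it that is invariant under permuting lanes.

Let $\alpha_\ell(Y)$ be the mass of $Q_\tau(Y,\cdot)$, averaged over random $\tau$ of length $\ell$. It is nondecreasing in $\ell$, since steps preserve invariance.

**Lemma C.2 (Steering).** *Suppose the data points have distinct first coordinates.*

*(a) Some fixed sequence of step templates has output laws on $\mathbb R^n$ that dominate one nonzero measure, whatever the input.*

*(b) For Lebesgue-almost every $Y$, we have $\alpha_\ell(Y)>0$ for all large $\ell$.*

*Proof.* The vectors $(\tan(b+c\,x_{i,1}))_{i\le n}$ span $\mathbb R^n$. To see this, choose $c$ so that the numbers $c\,x_{i,1}$ are distinct modulo $\pi$, and let one entry approach a pole.

A sum of $n$ side trees $c'\tan(b+c\,x_1)$ therefore has a law dominating a multiple of Lebesgue measure on an open set. Adding and subtracting enough such sums produces a translation whose law dominates a multiple of Lebesgue measure on $[-\pi,\pi]^n$. Call these steps, followed by one tangent step, a *round*.

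(a) With a fixed positive probability, the translation is uniform on $[0,\pi]^n$. By periodicity, the output law of the round then does not depend on the input.

(b) First let $n=1$ and $Y=(v_1,\dots,v_5)$. Consider five rounds $v\mapsto\tan(v+\theta_j)$. We choose the $\theta_j$ so that the five outputs coincide and their derivative in $\theta$ is invertible.

Let $j\le4$. Suppose that after $j-1$ rounds, lanes $1,\dots,j$ are congruent to $a$ modulo $\pi$, while lane $j+1$ is at $a'\not\equiv a$. As $a+\theta_j$ approaches a pole, the difference $\tan(a+\theta_j)-\tan(a'+\theta_j)$ and its derivative both diverge. Choose $\theta_j$ so that this difference lies in $\pi\mathbb Z$ and has nonzero derivative. After four rounds all lanes are congruent, and any $\theta_5$ avoiding a pole makes them equal.

Let $D_j$ be the final difference between lanes $j$ and $j+1$. These lanes are congruent after round $j$. Hence $\partial D_j/\partial\theta_l=0$ for $l>j$, while the chain rule gives $\partial D_j/\partial\theta_j\ne0$. Finally, $\theta_5$ moves the common output. The Jacobian of $(D_1,\dots,D_4,\text{lane }1)$ is thus triangular and invertible.

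The choice of $\theta_j$ depends only on $v_1,\dots,v_{j+1}$. Given $v_1,\dots,v_j$, only countably many values of $v_{j+1}$ meet a pole in an earlier round or give $a'\equiv a$. The set of $Y$ admitting a suitable $\theta$ is open by the implicit function theorem, and has full measure by Fubini's theorem.

For general $n$, make these choices separately in each coordinate. Apply the inverse function theorem, treating the five outer constants as parameters near $1$. It shows that $P_\tau(Y,\cdot)$ dominates a multiple of Lebesgue measure on a ball centred at a state with five equal lanes. This measure is invariant. ∎

### C.2 Proof of Theorem 5.1

Suppose that $\mathcal A$ has advantage at least $10\varepsilon$ for all large $m$.

**Step 1 (five lanes).** Apply Lemma A.3 with $H=2k$. At the hole of $G_k$, let lane 1 be the true value of the subtree. Let lanes 2 to 5 be independent samples of $\mathrm{Cau}(\mathrm i,\dots,\mathrm i)$. Pass all five through $F_k,\dots,F_1$. Lane 1 ends at $\mathbf y$, and lane 2 ends at a sample of $\mathbf y'$.

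In the *modified model*, the hole of $G_{2k}$ is filled with a fresh sample of $\mathrm{Cau}(\mathrm i,\dots,\mathrm i)$. This changes the joint law of $\mathbf x$, the steps $F_1,\dots,F_k$ and the lanes by $o(1)$ in total variation.

To verify this, condition on $\mathbf x$ and all templates. The number of disjoint copies of the sequence from Lemma C.2(a) among $F_{k+1},\dots,F_{2k}$ tends to infinity in probability. Each copy contracts total variation by a fixed factor. Dominated convergence over $\mathbf x$ completes the argument.

**Step 2 (marked blocks).** Work in the modified model. Given the steps, the state at any depth has a product Cauchy law. By Lemma C.1, its parameters are tight. For fixed $\mathbf x$, the laws of the states are therefore uniformly absolutely continuous with respect to the standard Cauchy law on $\mathbb R^{5n}$.

By Lemma C.2(b), the sets $\{\alpha_\ell<1/\ell\}$ decrease to a null set. Using dominated convergence over $\mathbf x$, we can fix $\ell$ so that
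$$\Pr[\alpha_\ell(Y)<1/\ell]\le\varepsilon$$
for the state $Y$ at every depth and for every $m$.

Cut $F_k,\dots,F_1$ into $\nu=\lfloor k/\ell\rfloor$ blocks of length $\ell$ and one leftover block. Suppose a full block with template $\tau$ sends $Y$ to $Y'$. *Mark* it with probability
$$\frac{dQ_\tau(Y,\cdot)}{dP_\tau(Y,\cdot)}(Y'),$$
computed after listing the lanes in the lexicographic order of $Y$. Given the past, the block is marked with probability $\alpha_\ell(Y)$.

By Markov's inequality, these conditional probabilities sum to at least $\nu/(2\ell)$ with probability at least $1-2\varepsilon$. The number of marks differs from this sum by a martingale of variance at most $\nu$. So there are at least $L=\lfloor\sqrt k\rfloor$ marks with probability at least $1-2\varepsilon-o(1)$. By Step 1, this also holds in the original model, to which we now return.

**Step 3 (the hidden product).** Condition on $\mathbf x$, the whole template, the constants below the hole of $G_k$, and the initial lanes. Condition also on the marks and on the *unordered* state after each block.

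The constants of different blocks remain independent. The reason is that a block's mark and unordered output depend only on its unordered input and its own randomness.

The five lanes are almost surely distinct, so each block induces a permutation from its sorted input to its sorted output. For a marked block this permutation is uniform, since $Q_\tau$ is invariant.

Fix the constants of all blocks except the first $L$ marked ones. For each of these $L$ blocks and each $\sigma\in S_5$, store one sample of its constants conditioned on inducing $\sigma$. Let $\omega$ denote everything fixed or stored. Choosing $\sigma_1,\dots,\sigma_L$ uniformly and inserting the stored samples reproduces the law of $(e^*,\mathbf x,\mathbf y,\mathbf y')$ on the event of at least $L$ marks.

Absorb the initial ordering and the fixed permutations into the $\sigma_j$, which keeps them independent and uniform. Then $\mathbf y$ and $\mathbf y'$ are entries $\Pi(1)$ and $\Pi(2)$ of the final sorted state, where $\Pi=\sigma_L\cdots\sigma_1$.

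By averaging, some $\omega$ retains advantage at least $\varepsilon$. Hard-wire it. Let $D(\sigma,a)$ run $\mathcal A$ on the assembled expression, with entry $a$ of the final state as its data. The template is fixed, so each input bit of $\mathcal A$ depends on at most one of $\sigma_1,\dots,\sigma_L,a$. Hence $D$ has constant depth and polynomial size, and
$$\big|\mathbb E\,D(\sigma,\Pi(1))-\mathbb E\,D(\sigma,\Pi(2))\big|\ge\varepsilon .\tag{3}$$

**Step 4 (contradiction).** Take a 5-cycle $\gamma$ with $\gamma(2)=1$. Suppose $g=g_L\cdots g_1$ is promised to be the identity or $\gamma$. Let $r_0$ be the identity, draw $r_1,\dots,r_L\in S_5$ uniformly, and set
$$\sigma_j=r_jg_jr_{j-1}^{-1},\qquad a=r_L(1).$$
The $\sigma_j$ are independent and uniform, and $a=\Pi(g^{-1}(1))$. Thus $a=\Pi(1)$ in the first case and $a=\Pi(2)$ in the second.

By (3), a threshold over $O(L/\varepsilon^2)$ independent repetitions decides the case with error below $120^{-L}$. Some choice of the randomness is then correct on all inputs. Taking $m=L^8$ covers every large $L$. Lemma A.2 now gives $\mathsf{NC}^1\subseteq\mathsf{TC}^0$, a contradiction. ∎

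### C.3 Proof of Theorem 5.2

**The limit.** Conditioning Lemma C.1 on $J=j$ gives a limit $Z^{(j)}$ for each candidate. By Lemma A.3 and Scheffé's lemma, $\beta_n$ exists. It is the Bayes error of the model $T_\infty$ with $\mathbf y^\infty\sim\mathrm{Cau}(Z)$.

For the lower bound, consider the event that $F_1(v)=v+W$, where $W$ is a chain of $r$ tangents above a leaf. Require all multiplicative constants in $W$ to be at most $0.06$, and $|b|\le0.1$. This event has probability at least $C^{-r-1}$. On it, $|W|\le8^{-r}$ for every candidate and every data point.

The steps below $F_1$ give an independent copy $Z'$ of $Z$. By Lemma C.1 and Fatou's lemma, with probability at least $1/2$ we have $1/\operatorname{Im}Z'_i\le(2Cn)^{1/s}$ for all $i$. Every candidate law is then within $8^{-r}n(2Cn)^{1/s}$ of $\mathrm{Cau}(Z')$ in total variation. Some $r=O(\log(n+1))$ makes this at most $1/4$, so the conditional Bayes error is at least $1/4$. Hence $\beta_n\ge(n+1)^{-C}$.

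**Part (a).** Erasing $J$, running a $\mathsf{TC}^0$ predictor and checking its answer is a $\mathsf{TC}^0$ test. With data $\mathbf y'$, every predictor has error at least $\beta_n-o(1)$. Apply Theorem 5.1.

**Part (b).** Step 1 of Appendix C.2 is unconditional. It shows that, jointly with $\mathbf x$ and $F_1,\dots,F_k$, the vector $\mathbf y$ is within $o(1)$ in total variation of a sample from $\mathrm{Cau}(Z_{2k})$. Since $Z_{2k}\to Z$, Lemma A.5 applies.

**Part (c).** Evaluate the $d$ candidates at $\mathbf x_1$ with $P$ fractional bits, and return the one nearest to $y_1$.

By Lemma A.4, with probability $1-O(1/m)$ every tangent in every candidate has its argument farther than $m^{-3}$ from a pole. All values are then polynomially bounded, and every node is $O(m^6)$-Lipschitz near its inputs. The numerical error is at most $2^{-P+O(m\log m)}$.

Now follow the difference between two candidates from the erased leaf to the root. Binary nodes preserve its absolute value. At each stage it is the most recent multiplicative constant times a factor independent of that constant. By the density argument in Lemma A.4, with probability $1-o(1)$ it stays farther than $m^{-3}$ from $\pi\mathbb Z\setminus\{0\}$.

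Since $|\tan a-\tan a'|\ge\operatorname{dist}(a-a',\pi\mathbb Z)$, the difference at the root is at least
$$20^{-m-1}\min\big(m^{-3},|x_{1,j}-x_{1,j'}|\big).$$
With probability $1-o(1)$, this far exceeds the numerical error.

**Part (d).** The proof of (c) works for any leaf. For the lower bound, only $2^{o(m)}$ trees have fewer than $m^{4/5}$ leaves. By Lemma A.3, a random leaf therefore lies in the replaced subtree with probability $1-o(1)$. In that case $\mathbf y'$ carries no information about its variable.

The leaf can be sampled in $\mathsf{TC}^0$, to within $o(1)$ in total variation, from $O(\log m)$ random bits. These bits can be fixed without reducing the advantage. Apply Theorem 5.1 as in (a). ∎

## D Proof for Reproduction

**Proof of Theorem 6.1(a).** The metric $\Delta$ is separable. Hence the distance from $V$ to the nearest of $N$ independent copies tends to $0$ in probability (Cover and Hart, 1967). By Theorem 4.3(a), for each $\eta>0$ we can choose $N$ so that $\Pr[\Delta(\hat e,e^*)\ge\eta]\le\eta$ for all large $m,m'$. The data points are independent of $(\hat e,e^*)$, so
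$$\mathbb E\min(1,|\hat e(\mathbf x_i)-y_i|)\le2\eta .$$

It remains to control the denominator in
$$R^2=1-\frac{\sum_i(y_i-\hat e(\mathbf x_i))^2}{\sum_i(y_i-\bar y)^2}.$$
It converges in distribution to the corresponding sum for $V$. At a step $w-v$ with $w$ a leaf, the pair $(w(\mathbf x_1),w(\mathbf x_2))$ has a density on $\mathbb R^2$. The steps above it have countable fibres, so $V(\mathbf x_1)\ne V(\mathbf x_2)$ almost surely. The limiting denominator is thus positive. Taking $\eta$ small completes the proof. ∎

**Proof of Theorem 6.1(b).** Fix $\eta\in(0,1)$ and draw $n$ auxiliary data points. By Step 1 of Appendix C.2, we may treat $\mathbf y$ as a sample of $\mathrm{Cau}(Z_{2k})$, at a cost of $o(1)$.

Let $f$ be the member of $\mathcal L_m$ nearest to $e^*$. If $\Delta(f,e^*)<\varepsilon$, Markov's inequality shows that $|f(\mathbf x_i)-y_i|\le\eta/20$ at three quarters of the points, except with probability $80\varepsilon/\eta$. By Lemma C.1, $\operatorname{Im}Z_{2k,i}\ge\eta$ at three quarters of the points, except with probability $C\eta^s$.

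Given $\mathbf x$ and $Z_{2k}$, a fixed function meets both conditions at a point with probability at most $1/(10\pi)<1/25$, independently across points. So some member of $\mathcal L_m$ meets both at half of the points with probability at most $N2^n5^{-n}$. Therefore
$$\limsup_m\Pr\Big[\min_{f\in\mathcal L_m}\Delta(f,e^*)<\varepsilon\Big]\le\frac{80\varepsilon}{\eta}+C\eta^s+N\Big(\frac25\Big)^n .$$
Let $n\to\infty$. Then choose $\eta$, and finally $\varepsilon$, so that the right side is at most $\delta$. ∎
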